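# Exact rates for anisotropic super-smooth deconvolution from a slice

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wishart (2019) stated a logarithmic upper bound for the $\mathscr L^p$-risk of deconvolution on the $m$-torus when the Fourier coefficients of the kernel decay like $\exp(-\sum_\ell\theta_\ell|\omega_\ell|^{\beta_\ell})$. This paper determines how far the data behind such a bound can be reduced. All $\beta_\ell$ exceed one, and the blurred signal is observed only on a small piece of a $k$-dimensional plane, $1\le k<m$. The minimax rate over anisotropic and mixed Besov balls is found up to constants for $1\le p<\infty$, provided that the slope of the plane is badly approximable for suitable weights and has no zero entry. The main result concerns $k\le\sum_\ell 1/\beta_\ell$. There the rate is an explicit negative power of $\log\varepsilon^{-1}/\log\log\varepsilon^{-1}$, and it is slower than the full-data rate. A linear estimator that does not know the smoothness attains it. For almost every slope the exponent is the same, and the full-data rate is retained if and only if $k>\sum_\ell1/\beta_\ell$.

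## 1. Introduction

Periodic deconvolution is the problem of estimating a real function $f$ on $\mathbb T^m=\mathbb R^m/\mathbb Z^m$ from

$$dY(x)=g*f(x)\,dx+\varepsilon\,dB(x),\qquad x\in\mathbb T^m,\tag{1}$$

where $g$ is known and $B$ is a Brownian sheet. Wishart [19] studied (1) with anisotropy in both $f$ and $g$. In his super-smooth case, $g$ has decay exponents $\beta_1,\dots,\beta_m$, and the stated risk bound is essentially a negative power of $L=\log\varepsilon^{-1}$.

One can try to improve such a bound by lowering the rate or by using less data. The first question has a short answer, recorded in Theorem 1. The second is the subject of this paper. Only a slice of the blurred signal is observed:

$$dY(t)=g*f(t,At)\,dt+\varepsilon\,dB(t),\qquad t\in[-\delta,\delta]^k.\tag{2}$$

Here $1\le k<m$, $0<\delta<1/2$, and the slope $A$ is an $(m-k)\times k$ matrix. The target is still $f$ on the whole torus. The same rates arise if all the data in (1) outside a thin tube are discarded (Corollary 1).

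Suppose that all $\beta_\ell>1$, and that $A$ is badly approximable in the sense of Section 2.4 and has no zero entry. It is shown that the minimax $\mathscr L^p$-risk in (2) has the exact order

$$\Big(\frac{L}{\log L}\Big)^{-p\min_\ell s_\ell^*\rho_\ell}\ \text{ if }\ k\le\sum_\ell\frac1{\beta_\ell},\qquad\qquad L^{-p\min_\ell s_\ell^*/\beta_\ell}\ \text{ otherwise.}$$

The $s^*_\ell$ are effective smoothness indices. The $\rho_\ell\le1/\beta_\ell$ are explicit resolution exponents that depend only on $k$ and $\beta$. The second rate is that of the full model. For Gaussian blur in the plane, for example, an arbitrarily short segment of slope $\sqrt2$ recovers the whole image at the full-data rate up to a power of $\log L$, and that loss is unavoidable. In three dimensions a segment with badly approximable slope halves the exponent.

Logarithmic rates under super-smooth blur go back to [6]. Periodic $\mathscr L^p$ results in one variable are in [17], anisotropic density deconvolution is treated in [5], and mixed Besov balls are used for regular-smooth blur in [1]. None of these restricts the data to a lower-dimensional set.

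Thin observation sets have been studied for the heat equation. Green, Le Balc'h, Martin and Orsoni [9] prove observability, over a time interval, from every set of Hausdorff dimension greater than $m-1$. They also give special examples of smaller dimension. Logarithmic stability for related inverse problems on thin sets is proved in [15, 21].

The closest quantitative results are those of Coman and Poletsky [4] and Kadyrov and Lawrence [12]. They show that a polynomial of degree $n$ can be smaller on a Diophantine exponential curve than on the unit polydisc of $\mathbb C^m$ by a factor $\exp(-cn^m\log n)$, and by no more apart from the value of $c$. For Gaussian blur this suggests that a segment resolves frequencies up to $(L/\log L)^{1/m}$. The correct limit turns out to be $(L/\log L)^{1/(2m-2)}$, which is smaller for $m\ge3$. I know of no earlier minimax rates for (2).

### 1.1. Outline of the article

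Section 2 fixes the kernels, the Besov balls and the slopes. Section 3 constructs the estimator. The results are stated in Section 4 and discussed in Section 5. Section 6 contains the proofs and ends with five auxiliary lemmas.

## 2. Preliminaries

### 2.1. Notation

Put $L=\log\varepsilon^{-1}$ and $\Lambda=L/\log L$. All statements are for sufficiently small $\varepsilon$. The positive constants $c,C$ may change from line to line and do not depend on $\varepsilon$ or $f$. The harmonic sum of a positive vector $x$ is $\gamma_x=(\sum_\ell1/x_\ell)^{-1}$.

Write $e_\omega(x)=e^{2\pi\mathrm i\langle\omega,x\rangle}$ and $f=\sum f_\omega e_\omega$. A vector $\omega\in\mathbb R^m$ is split as $(\omega',\omega'')\in\mathbb R^k\times\mathbb R^{m-k}$. The index $i$ runs over $1,\dots,k$, the index $j$ over $k+1,\dots,m$, and $\ell,u$ over all coordinates. The entries of the slope are $A_{ji}$.

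### 2.2. Convolution type

As in [19], $g$ is real and

$$|g_\omega|\asymp e^{-\phi(\omega)}\prod_\ell(1+\omega_\ell^2)^{-\nu_\ell/2},\qquad \phi(\omega)=\sum_\ell\theta_\ell|\omega_\ell|^{\beta_\ell},$$

with $\theta_\ell,\beta_\ell>0$ and $\nu_\ell\ge0$. Split $\phi(\omega)=\phi'(\omega')+\phi''(\omega'')$. The set $\mathcal F=\{\omega\in\mathbb Z^m:\phi(\omega)\le2L\}$ satisfies

$$|\mathcal F|\le L^C,\qquad |g_\omega|\ge L^{-C}e^{-\phi(\omega)}\ \text{ on }\mathcal F,\qquad\sum_{\omega\notin\mathcal F}|g_\omega|\le C\varepsilon.\tag{3}$$

### 2.3. Besov spaces

Fix a smooth even function $\upsilon$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $V_\Omega$ be the Fourier multiplier $\prod_\ell\upsilon(\omega_\ell/\Omega_\ell)$. These operators are uniformly bounded on every $\mathscr L^p$. Let $\Delta_{\ell,0}$ be the multiplier $\upsilon(\omega_\ell)$, and for $n\ge1$ let $\Delta_{\ell,n}$ be the multiplier $\upsilon(2^{-n}\omega_\ell)-\upsilon(2^{1-n}\omega_\ell)$.

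For $s\in(0,\infty)^m$, $1\le q\le\infty$ and $0<r\le\infty$, the *classical* and *mixed* Besov norms are

$$\sum_\ell\Big\|\big(2^{ns_\ell}\|\Delta_{\ell,n}f\|_q\big)_{n\ge0}\Big\|_{\ell^r}\quad\text{and}\quad\Big\|\big(2^{\langle n,s\rangle}\|\Delta_{1,n_1}\cdots\Delta_{m,n_m}f\|_q\big)_{n\in\mathbb N_0^m}\Big\|_{\ell^r}.$$

These are the usual Fourier forms of the two definitions in [19, Section 2.4]; see [10, 16]. The two spaces are identified in [19], but they differ, as the functions $\cos(2\pi nx_1)\cos(2\pi nx_2)$ show. Both are treated here.

Let $\mathcal B$ be the unit ball of either norm $\|\cdot\|_{\mathcal B}$. For $1\le p<\infty$ put $\sigma=(1/q-1/p)_+$ and

$$s_\ell^*=s_\ell(1-\sigma/\gamma_s)\ \text{ (classical)},\qquad s_\ell^*=s_\ell-\sigma\ \text{ (mixed)}.$$

It is assumed throughout that every $s_\ell^*>0$. The definitions give

$$|f_\omega|\le\|f\|_q\le C\|f\|_{\mathcal B}\le C\sum_\omega(1+|\omega|)^C|f_\omega|.\tag{4}$$

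### 2.4. Slices

In all statements about (2), the coordinates satisfy $1<\beta_1\le\dots\le\beta_m$. Almost every $k$-plane is a graph over the first $k$ of them. Put

$$a_\ell=1-\frac1{\beta_\ell},\qquad\alpha=\sum_ia_i,\qquad\kappa=\frac{\alpha}{\sum_j1/\beta_j}.$$

The $a_\ell$ are nondecreasing, and $\kappa>1$ exactly when $k\gamma_\beta>1$. With $\xi(\omega)=\omega'+A^{T}\omega''$, the drift in (2) is

$$Hf(t)=\sum_\omega g_\omega f_\omega e^{2\pi\mathrm i\langle\xi(\omega),t\rangle}.$$

The symbol $\|Hf\|$ denotes its norm in $\mathscr L^2([-\delta,\delta]^k)$.

**Definition 1.** The slope $A$ is *badly approximable* if

$$\inf_{\omega\in\mathbb Z^m,\ \omega''\ne0}\ \max_i|\xi_i(\omega)|^{1/a_i}\cdot\max_j|\omega_j|^{\beta_j/\kappa}>0.$$

This is bad approximability with weights. Such matrices form a set of full Hausdorff dimension [13], so there are examples with no zero entry. For $m=2$, every quadratic irrational is one.

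The proofs use the slope through two properties, defined for $N,K\ge1$.

- $\mathrm{Sep}(N,K)$: no nonzero $\omega\in\mathbb Z^m$ has $|\xi_i(\omega)|<N^{-a_i}$ for all $i$ and $|\omega_j|<K^{1/\beta_j}$ for all $j$.
- $\mathrm{Den}(N,K)$: for every $v\in\mathbb R^m$, some $\omega\in\mathbb Z^m$ has $|\xi_i(\omega-v)|\le N^{-a_i}$ for all $i$ and $|\omega_j-v_j|\le K^{1/\beta_j}$ for all $j$.

## 3. Estimation

Let $\mathcal T$ be the space of real trigonometric polynomials with spectrum in $\mathcal F$. The estimator is a ridge regression followed by a smooth cut-off:

$$\tilde f=\arg\min_{h\in\mathcal T}\Big\{\|Hh\|^2-2\int Hh\,dY+\varepsilon^2\|h\|_2^2\Big\},\qquad\hat f=V_\Omega\tilde f.\tag{5}$$

If $\kappa>1$, take

$$\Omega_\ell=\big(L/(2m\theta_\ell)\big)^{1/\beta_\ell}.\tag{6}$$

If $\kappa\le1$, take $\Omega=\eta\,\Omega(K)$ with $K=c\Lambda^\kappa$, where $c$ and $\eta$ are small constants and

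$$\Omega_i(K)=\min\big\{\Lambda^{1/\beta_i},\,K^{a_{k+1}/(\beta_i-1)}\big\},\qquad\Omega_j(K)=K^{1/\beta_j}.\tag{7}$$

In this case $\Omega_\ell\asymp\Lambda^{\rho_\ell}$, where

$$\rho_i=\min\Big\{\frac1{\beta_i},\,\frac{\kappa\,a_{k+1}}{\beta_i-1}\Big\},\qquad\rho_j=\frac\kappa{\beta_j}.\tag{8}$$

The estimator is linear. It does not depend on $s,q,r,p$, or on which Besov norm is used.

## 4. Convergence results

Let $R_\varepsilon$ and $R_\varepsilon^A$ denote $\inf_{\hat f}\sup_{f\in\mathcal B}\mathbb E\|\hat f-f\|_p^p$ in models (1) and (2) respectively. The first theorem follows by standard arguments and serves as the benchmark.

**Theorem 1.** *For any positive $\beta_1,\dots,\beta_m$,* $R_\varepsilon\asymp L^{-p\min_\ell s^*_\ell/\beta_\ell}$.

**Theorem 2.** *Let $1<\beta_1\le\dots\le\beta_m$ and $1\le k<m$. Let $A$ be badly approximable with no zero entry.*

*(i) If $k\gamma_\beta\le1$, then, with $\rho$ given by (8),*

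$$R_\varepsilon^A\asymp\Big(\frac{\log\varepsilon^{-1}}{\log\log\varepsilon^{-1}}\Big)^{-p\min_\ell s_\ell^*\rho_\ell}.$$

*(ii) If $k\gamma_\beta>1$, then $R_\varepsilon^A\asymp R_\varepsilon$.*

*The estimator (5) attains the rate in both cases.*

**Theorem 3.** *Let $1<\beta_1\le\dots\le\beta_m$ and $1\le k<m$.*

*(i) The following holds for Lebesgue almost every $A$. If $k\gamma_\beta>1$, then $R^A_\varepsilon\asymp R_\varepsilon$. If $k\gamma_\beta\le1$, then*

$$R_\varepsilon^A=L^{-p\min_\ell s^*_\ell\rho_\ell+o(1)}\qquad\text{and}\qquad\limsup_{\varepsilon\to0}R_\varepsilon^A/R_\varepsilon=\infty.$$

*(ii) For the classical ball with $p\ge q$, every $A$ satisfies* $R_\varepsilon^A\ge cL^{-p\kappa\max_\ell s_\ell/\beta_\ell}$.

**Corollary 1.** *The rate statements of Theorems 2 and 3 remain true if (2) is replaced by the restriction of (1) to the tube*

$$\{(t,At+z):\ |t|_\infty\le\delta,\ |z|_\infty\le w/2\},\qquad w=\varepsilon^{2/(m-k+1)}.$$

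**Remark 1.** For $p\le q$, the bound stated in [19, (13)] is $C(\log L)^mL^{-p\gamma_s/\bar\beta}$, where $\bar\beta$ is the arithmetic mean of $\beta$. In the isotropic case, Theorem 1 multiplies its exponent by $m$ and removes the factor $(\log L)^m$. In anisotropic cases the stated bound can fail. For $s=(9,1)$ and $\beta=(2,4)$ it has $\gamma_s/\bar\beta=3/10$, whereas no estimator can exceed $1/4$.

**Remark 2.** For Gaussian blur, $\kappa=k/(m-k)$. If $k\le m/2$, then every $\rho_\ell$ equals $k/(2m-2k)$. The slice is determined to within the noise by about $\Lambda^k$ Taylor coefficients, so a parameter count would suggest the exponent $k/m$. That is too optimistic whenever $k<m/2$.

The heuristic reason is that analytic continuation extends the slice only to a box with sides $\Lambda^{a_i}$. This box winds around the torus and separates about $\Lambda^\alpha$ transversal frequencies $\omega''$. The region $\phi''\le K$ contains that many when $K=\Lambda^\kappa$.

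**Remark 3.** When the $\beta_\ell$ differ, the loss is in general not a change of noise level. Model (1) with $L$ replaced by $\Lambda^\kappa$ would have resolution exponents $\kappa/\beta_\ell$. For $m=2$, $k=1$ and $\beta=(5/4,3/2)$ these are $(6/25,1/5)$, while $\rho=(2/5,1/5)$. Continuing the data in an imaginary direction makes high frequencies in $x_1$ dominate their competitors.

**Remark 4.** Take the classical ball with $p=q$, $s$ proportional to $\beta$, and $\kappa\le1$. The exponents in Theorems 2(i) and 3(ii) then agree. Hence no slope improves on the rate in Theorem 2 by more than a power of $\log L$.

## 5. Conclusions

When all $\beta_\ell>1$, the super-smooth rate in model (1) survives on almost every slice of dimension greater than $\sum_\ell1/\beta_\ell$, and on almost no other slice. At and below that dimension, Theorem 2 gives the exact loss. An iterated logarithm, which is unnecessary in the full-data bound, becomes a true part of the rate.

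Some restriction on $\beta$ is needed. If $\beta_1<1$, there is a nonzero Gevrey function of $x_1$ that vanishes on $[-\delta,\delta]$ and has the form $g*f$ with $f$ smooth, so $f$ is not identifiable. The case $\beta_1=1$, curved slices, and the factor left in Remark 4 are not settled here.

## 6. Proofs

Write $\mathbb D(T)=\{z\in\mathbb C^k:|z_i|\le T_i\text{ for all }i\}$. Lemmas 1–5 are in Section 6.5. Throughout, $c_0>0$ is an arbitrary fixed constant.

### 6.1. Upper bounds

**Proposition 1.** *Let $h\in\mathcal T$ satisfy $\|h\|_2\le1$ and $\|Hh\|\le\varepsilon$.*

*(a) If $\mathrm{Sep}(L^\tau,L^{\tau'})$ holds for fixed $0<\tau<1<\tau'$, then $|h_\omega|\le\varepsilon^{1/3}$ whenever $\phi(\omega)\le L/2$.*

*(b) There are $c_1,\eta\in(0,1)$ with the following property. If $L^{c_0}\le K\le\Lambda$ and $\mathrm{Sep}(c_1\Lambda,K)$ holds, then $|h_\omega|\le e^{-cK}$ whenever $|\omega_\ell|\le\eta\,\Omega_\ell(K)$ for all $\ell$.*

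*Proof.* Let $U$ be the entire extension of $Hh$ to $\mathbb C^k$, and let $D$ be the constant of Lemma 4.

(a) Put $T_i=DL^{\tau a_i}$ and $M=\max|g_\omega h_\omega|$. Apply Sep to the differences of elements of $\mathcal F$. Lemma 4 then gives $M\le2\sup_{\mathbb D(T)}|U|$.

On $\mathcal F$ we have $|\xi_i(\omega)|\le CL^{1/\beta_i}$. Hence $|U|\le M\exp(CL^{\tau_1})$ on $\mathbb D(50T)$, where $\tau_1=1-(1-\tau)a_1<1$. Lemma 3 yields

$$M\le Ce^{-\Lambda}\big(Me^{CL^{\tau_1}}\big)^{1-1/\log L}.$$

Thus $M\le\varepsilon\exp(CL^{\tau_1}\log L)$, and (3) gives the claim.

(b) Put $N=c_1\Lambda$ and $T_i=DN^{a_i}$. Since $a_i\le a_j$, Young's inequality gives, for $z\in\mathbb D(100T)$,

$$2\pi|\langle\xi(\omega),z\rangle|\le C\sum_\ell|\omega_\ell|N^{a_\ell}\le\tfrac12\phi(\omega)+CN.$$

So $|U|\le e^{CN}$ there. If $c_1$ is small, Lemma 3 gives

$$|U|\le e^{-\Lambda/2}\quad\text{on }\mathbb D(2T).\tag{9}$$

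Fix $\omega^0$ with $|\omega^0_\ell|\le\eta\,\Omega_\ell(K)$ for all $\ell$. Below, $\eta'$ denotes quantities that tend to zero with $\eta$, uniformly in $\varepsilon$. Define $y\in\mathbb R^k$ by $2\pi y=\nabla\phi'(\omega^{0\prime})$. By (7),

$$|y_i|\le\eta'\min\{\Lambda^{a_i},K^{a_{k+1}}\}.$$

In particular $|y_i|\le T_i$ for small $\eta$. For real $t$, the coefficient of $e^{2\pi\mathrm i\langle\xi(\omega),t\rangle}$ in $U(t-\mathrm iy)$ is $g_\omega h_\omega e^{2\pi\langle\xi(\omega),y\rangle}$. Decompose

$$\phi(\omega)-2\pi\langle\xi(\omega),y\rangle=\big[\phi'(\omega')-2\pi\langle\omega',y\rangle\big]+\big[\phi''(\omega'')-2\pi\langle\omega'',Ay\rangle\big].$$

By convexity, the first bracket attains its minimum $E_0$ at $\omega^{0\prime}$. Also $E_0\le0$, because the bracket vanishes at zero. For the second bracket,

$$2\pi|\langle\omega'',Ay\rangle|\le\eta'\sum_j|\omega_j|K^{a_j}\le\eta'\big(\phi''(\omega'')+K\big).$$

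The coefficient at $\omega^0$ therefore has modulus at least $L^{-C}|h_{\omega^0}|e^{-E_0-\eta'K}$.

Call $\omega\in\mathcal F$ *central* if $|\omega_j|\le K^{1/\beta_j}/3$ for all $j$. The frequency $\omega^0$ is central. Every noncentral frequency has $\phi''(\omega'')\ge c_2K$, with $c_2>0$ independent of $\eta$. The noncentral coefficients thus have total modulus at most $L^Ce^{-E_0-c_2K/2+\eta'K}$.

By Sep, Lemma 4 applies to the central terms. Together with (9) and $E_0\le0$, it gives

$$|h_{\omega^0}|\le L^Ce^{\eta'K}\big(e^{-\Lambda/2}+e^{-c_2K/2}\big).$$

Since $L^{c_0}\le K\le\Lambda$, the claim follows for small $\eta$. $\square$

Now let $f\in\mathcal B$. Let $f^0$ be its Fourier truncation to $\mathcal F$, and put $h=\tilde f-f^0$. By (3) and (4), $\|H(f-f^0)\|\le C\varepsilon$ and $\|f^0\|_2\le L^C$. The normal equations of (5), tested against $h$, read

$$\|Hh\|^2+\varepsilon^2\|h\|_2^2=\langle H(f-f^0),Hh\rangle+\varepsilon\int Hh\,dB-\varepsilon^2\langle f^0,h\rangle.\tag{10}$$

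Let $\chi$ be the norm of the projection of the white noise on $H\mathcal T$. The Cauchy–Schwarz inequality gives $\|Hh\|\le\varepsilon X$ and $\|h\|_2\le X$, where $X=C+\chi+\|f^0\|_2$. Since $\dim\mathcal T\le L^C$, we have $\mathbb EX^p\le L^C$.

Apply Proposition 1 to $h/X$. Use the cut-off (6) in case (a) and $\eta\,\Omega(K)$ in case (b). In both cases $V_\Omega f^0=V_\Omega f$ and $\|V_\Omega h\|_\infty\le X\exp(-L^c)$. Lemma 1(a) then gives

$$\sup_{f\in\mathcal B}\mathbb E\|\hat f-f\|_p^p\le C\max_\ell\Omega_\ell^{-ps_\ell^*}.\tag{11}$$

### 6.2. Lower bounds

The following form of the two-point bound [18, Chapter 2] is used. If $f\in\mathcal B$ and the drift of $f$ has $\mathscr L^2$-norm at most $C\varepsilon$ on the observation set, then the minimax risk is at least $c\|f\|_p^p$.

The next proposition hides a frequency from the slice by adding an exponentially small perturbation. It works by matching moments, a standard device in deconvolution (see, for example, [20]). The argument at a maximum point in Step 1 is a weighted version of Beurling's sampling argument [2].

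**Proposition 2.** *Let $A$ have no zero entry. There is a constant $C_1$ with the following property. Suppose that $L^{c_0}\le K\le C\Lambda$ and that $\mathrm{Den}(C_1\Lambda,K)$ holds, and write $\Omega=\Omega(K)$. For a sufficiently large constant $C_*$, let $\omega^0\in\mathbb Z^m$ and $\ell$ satisfy*

$$\phi(\omega^0)\le L,\qquad|\omega_\ell^0|\ge C_*\Omega_\ell,\qquad|\omega_u^0|\le\Omega_u\quad(u\ne\ell).$$

*Then there is $h=\sum_{\omega\in\mathcal F}h_\omega e_\omega$ with $\sum|h_\omega|\le e^{-K}$ and $|H(e_{\omega^0}-h)|\le C\varepsilon^3$ on $[-\delta,\delta]^k$.*

*Proof.* Let $n=\lceil6\Lambda/a_1\rceil$ and $N=C_1\Lambda$. For a complex polynomial $P$ on $\mathbb R^k$ of total degree at most $n$, put

$$\|P\|_*=\max_{\omega\in\mathcal F}|P(\xi(\omega))|e^{-\phi(\omega)}.$$

Set $b=K^{1/\beta_{k+1}}\sum_{i,j}|A_{ji}|$, $b_i=2b$ and $b_j=K^{1/\beta_j}$. Define

$$\phi^+(v)=\sum_u\theta_u(|v_u|+b_u)^{\beta_u}.$$

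For every $u$, the ordering of $\beta$ and (7) give

$$b_u^{\beta_u}\le CK,\qquad b_u\Omega_u^{\beta_u-1}\le CK.\tag{12}$$

*Step 1: a sampling inequality.* We show that every $v\in\mathbb R^m$ with $\phi(v)\le L$ satisfies

$$|P(\xi(v))|\le2\|P\|_*e^{\phi^+(v)}.\tag{13}$$

Assume $P\ne0$. Put $\lambda_i=(|v_i|+b)/(|v_i|+2b)\in[\frac12,1)$ and

$$Q(x)=\sum_i\lambda_i^{1-\beta_i}\theta_i|x_i|^{\beta_i},\qquad F(x)=P(x+A^Tv'')e^{-Q(x)}.$$

Let $|F|$ attain its maximum $M$ at $x^*$. Lemma 5, applied in each variable, gives $|x_i^*|\le Cn^{1/\beta_i}$. It also gives $|\partial_iF|\le Cn^{a_i}M$ within distance one of $x^*$ in the maximum norm, because $|\partial_iQ|\le Cn^{a_i}$ there.

Apply Den to the point $(x^*,v'')$ to obtain $\omega\in\mathbb Z^m$, and put $x=\xi(\omega)-A^Tv''$. Then $|x_i-x_i^*|\le N^{-a_i}$, so $|F(x)|\ge M/2$ if $C_1$ is large.

Since $\omega'=x-A^T(\omega''-v'')$, we have $|\omega_i|\le|x_i|+b$. We also have $|\omega_j|\le|v_j|+b_j$. Hence $\phi(\omega)\le\frac32L+C\Lambda$, so $\omega\in\mathcal F$. Convexity gives

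$$(|x_i|+b)^{\beta_i}\le\lambda_i^{1-\beta_i}|x_i|^{\beta_i}+(1-\lambda_i)^{1-\beta_i}b^{\beta_i}.$$

Therefore $\phi(\omega)\le Q(x)+Z$, where

$$Z=\sum_i\theta_i(1-\lambda_i)^{1-\beta_i}b^{\beta_i}+\sum_j\theta_j(|v_j|+b_j)^{\beta_j}.$$

It follows that $M\le2e^Z\|P\|_*$. Finally, $|P(\xi(v))|\le Me^{Q(v')}$, and the choice of $\lambda_i$ gives $Q(v')+Z\le\phi^+(v)$. This proves (13).

*Step 2: the frequency $\omega^0$ is dominated.* We show that, for large $C_*$,

$$|P(\xi(\omega^0))|e^{-\phi(\omega^0)}\le2e^{-2K}\|P\|_*.\tag{14}$$

Suppose first that $\ell\le k$ and $\Omega_\ell=\Lambda^{1/\beta_\ell}$. Then $\varphi=\phi(\omega^0)/\Lambda\ge\theta_\ell C_*^{\beta_\ell}$ is large. Taking $v=(x,0)$ in (13) shows that $|P|\le e^{C\Lambda}\|P\|_*$ on the box $|x_i|\le\Lambda^{1/\beta_i}$.

The point $\xi(\omega^0)$ lies in the dilate of this box by $C\varphi$. Chebyshev's bound (16), applied on the line through the origin and this point, gives

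$$|P(\xi(\omega^0))|\le e^{C\Lambda}(C\varphi)^n\|P\|_*.$$

As $C\Lambda+n\log(C\varphi)-\varphi\Lambda\le-2K$ for large $\varphi$, (14) follows.

In the remaining case put $j=\max\{\ell,k+1\}$. Then

$$\Omega_\ell^{\beta_\ell-1}=K^{a_j},\qquad b_\ell\asymp K^{1/\beta_j}\le\Omega_\ell.$$

Define $d\in\mathbb R^m$ by $d_j=1$ and $d_i=-A_{ji}$, with all other entries zero. Then $\xi(d)=0$ and $d_\ell\ne0$. Choose $\mu$ so that $\mu d_\ell=-2b_\ell\operatorname{sgn}\omega_\ell^0$, and put $v=\omega^0+\mu d$. Thus $\xi(v)=\xi(\omega^0)$, and $|\mu d_u|\le Cb_u$ for all $u$.

For large $C_*$ we have $|v_\ell|+b_\ell=|\omega^0_\ell|-b_\ell$. So coordinate $\ell$ contributes at most

$$-\theta_\ell b_\ell|\omega_\ell^0|^{\beta_\ell-1}\le-cC_*^{\beta_\ell-1}K$$

to $\phi^+(v)-\phi(\omega^0)$. By the mean value theorem and (12), each other coordinate contributes at most

$$Cb_u\big(\Omega_u^{\beta_u-1}+b_u^{\beta_u-1}\big)\le CK.$$

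These constants do not depend on $C_*$. Hence $\phi^+(v)\le\phi(\omega^0)-2K$ for large $C_*$. In particular $\phi(v)\le L$, and (13) gives (14).

*Step 3: matching moments.* By (3) and (14), every $P$ of degree at most $n$ satisfies

$$|g_{\omega^0}P(\xi(\omega^0))|\le e^{-K}\max_{\omega\in\mathcal F}|g_\omega P(\xi(\omega))|.$$

The Hahn–Banach theorem provides $(h_\omega)_{\omega\in\mathcal F}$ with $\sum|h_\omega|\le e^{-K}$ such that, for all these $P$,

$$\sum_{\omega\in\mathcal F}h_\omega g_\omega P(\xi(\omega))=g_{\omega^0}P(\xi(\omega^0)).$$

Take for $P$ the Taylor polynomial of $\xi\mapsto e^{2\pi\mathrm i\langle\xi,t\rangle}$. Since $|\xi(\omega)|\le CL^{1/\beta_1}$ on $\mathcal F$,

$$|H(e_{\omega^0}-h)(t)|\le C\frac{(CL^{1/\beta_1})^{n+1}}{(n+1)!}\le CL^{-na_1/2}\le C\varepsilon^3.\qquad\square$$

Under the hypotheses of Proposition 2, take $f_0$ from Lemma 1(b) with $\Omega=\Omega(K)$. Its frequencies have $\phi\le C\Lambda\le L$, so the proposition applies to each of them.

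Sum the resulting perturbations with the Fourier coefficients of $f_0$, and take the real part. By (3) and (4), this gives a real $h$ with

$$\|h\|_{\mathcal B}+\|h\|_p\le L^Ce^{-K},\qquad|H(f_0-h)|\le L^C\varepsilon^3\ \text{ on the slice}.$$

The two-point bound, applied to a constant multiple of $f_0-h$, yields

$$R_\varepsilon^A\ge c\max_\ell\Omega_\ell(K)^{-ps_\ell^*}.\tag{15}$$

### 6.3. Theorems 1, 2 and 3(i)

For the upper bound in Theorem 1, divide the observed Fourier coefficients by $g_\omega$ and apply $V_\Omega$ with the cut-off (6). The stochastic error has $p$th moment at most $L^C\varepsilon^{p/2}$. Lemma 1(a) bounds the bias.

For the lower bound, use Lemma 1(b) with $\Omega_\ell=L^{1/\beta_\ell}$ and with $C_*$ so large that the spectrum of $f_0$ avoids $\mathcal F$. Then $\|g*f_0\|_\infty\le C\varepsilon$. The two-point bound proves Theorem 1. It also gives $R_\varepsilon^A\ge cR_\varepsilon$ for every $A$.

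Let $\kappa>1$. By Lemma 2, the hypothesis of Proposition 1(a) holds for badly approximable $A$ and for almost every $A$, with any $\tau\in(1/\kappa,1)$ and $\tau'\in(1,\tau\kappa)$. Hence (11) proves Theorem 2(ii) and the first claim of Theorem 3(i).

Let $\kappa\le1$. For badly approximable $A$, Lemma 2 permits $K=c\Lambda^\kappa$ in (11) and $K=C\Lambda^\kappa$ in (15). This proves Theorem 2(i).

For almost every $A$, Lemma 2 permits $K=\Lambda^{\kappa-\zeta}$ in (11), for every small $\zeta>0$. If $\kappa<1$, it also permits $K=\Lambda^{\kappa+\zeta}$ in (15). If $\kappa=1$, then $\rho_\ell=1/\beta_\ell$, and $R^A_\varepsilon\ge cR_\varepsilon$ is used instead. Letting $\zeta\to0$ identifies the exponent.

Finally, for almost every $A$, (15) holds with $K=C\Lambda^\kappa$ along a sequence $\varepsilon\to0$. Since $\rho_\ell\le1/\beta_\ell$, the ratio $R^A_\varepsilon/R_\varepsilon$ is at least $c(\log L)^c$ along that sequence. $\square$

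### 6.4. Theorem 3(ii) and Corollary 1

For each $i$ there is a nonzero function $G_i$ on $\mathbb R$ with

$$|G_i(t)|\le Ce^{-c|t|^{1/a_i}},\qquad|\hat G_i(\xi)|\le Ce^{-c|\xi|^{\beta_i}}.$$

This is the nontriviality of the Gelfand–Shilov space with indices $a_i$ and $1/\beta_i$, whose sum is one [8, Chapter IV, §8].

The transform $\hat G_i$ is entire. Replacing it by $|\hat G_i|^2*1_{[-1,1]}$ makes it strictly positive and preserves both bounds, with new constants. After a dilation, the tensor product $G$ satisfies

$$|G(t)|\le C\exp\Big(-c\sum_i|t_i|^{1/a_i}\Big),\qquad0<\hat G(\xi)\le C\exp\big(-2^{\beta_m}\phi'(\xi)\big).$$

Choose $C_2$ large and put $K=C_3L^\kappa$. Consider coefficients $z_{\omega''}$ supported on $|\omega_j|\le K^{1/\beta_j}$, and impose

$$S(n):=\sum_{\omega''}z_{\omega''}e^{-2\pi\mathrm i\langle\omega'',An\rangle}=0\qquad\text{for all }n\in\mathbb Z^k\text{ with }|n_i|\le C_2L^{a_i}.$$

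There are at most $CL^\alpha$ equations and at least $K^{\alpha/\kappa}$ unknowns. For large $C_3$ there is thus a solution with $\max|z_{\omega''}|=1$.

Define $f_\omega=z_{\omega''}\hat G(\xi(\omega))/g_\omega$. Poisson summation gives

$$Hf(t)=\sum_{n\in\mathbb Z^k}G(t+n)S(n).$$

So $|Hf|\le\varepsilon$ on the slice if $C_2$ is large.

On the spectrum of $f$ we have $2\phi(\omega)\le2^{\beta_m}\phi'(\xi(\omega))+CK$. Hence

$$|f_\omega|\le C(1+|\omega|)^Ce^{CK-\phi(\omega)}.$$

By (4), the part of $f$ with $\phi(\omega)>C_4K$ has Besov norm $o(1)$ when $C_4$ is large.

Next choose $\omega''$ with $|z_{\omega''}|=1$, and $\omega'$ with $|\xi(\omega)|_\infty\le\frac12$. Then $|f_\omega|\ge c$, so $\|f\|_q\ge c$. Estimating the dyadic blocks of the part with $\phi(\omega)\le C_4K$ gives

$$c\le\|f\|_{\mathcal B}\le CK^{\max_\ell s_\ell/\beta_\ell}\|f\|_q\le CK^{\max_\ell s_\ell/\beta_\ell}\|f\|_p.$$

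The two-point bound, applied to the real or imaginary part of $f/\|f\|_{\mathcal B}$, proves Theorem 3(ii).

For Corollary 1, note that $\|\nabla(g*f)\|_\infty\le C$ on $\mathcal B$. Averaging the tube data over $z$ gives model (2) with noise level $\varepsilon'=\varepsilon w^{-(m-k)/2}=\sqrt w$ and a drift error of at most $Cw$. This error is absorbed in the first term on the right of (10). As $\log(1/\varepsilon')\asymp L$, the upper bounds persist.

Each alternative used for a lower bound has $|Hf|\le C\varepsilon$ on the slice. Its drift therefore has norm at most $Cw^{(m-k)/2}(\varepsilon+w)\le C\varepsilon$ on the tube, and the lower bounds persist too. $\square$

### 6.5. Auxiliary results

**Lemma 1.** *Let all $\Omega_u\ge2$, and let $\ell$ minimise $\Omega_u^{s_u^*}$.*

*(a) Every $f\in\mathcal B$ satisfies $\|f-V_\Omega f\|_p\le C\Omega_\ell^{-s_\ell^*}$.*

*(b) For each fixed $C_*\ge1$ there is a real $f_0\in\mathcal B$ with $\|f_0\|_p\ge c\,\Omega_\ell^{-s_\ell^*}$, whose frequencies satisfy $C_*\Omega_\ell\le|\omega_\ell|\le(C_*+3)\Omega_\ell$ and $|\omega_u|\le\Omega_u$ for $u\ne\ell$.*

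*Proof.* (a) In the mixed case, Nikol'skii's inequality [16] bounds the $\mathscr L^p$-norm of block $n$ by $C2^{-\langle n,s^*\rangle}$. Sum over the blocks with $2^{n_u}>\Omega_u/2$ for some $u$. The other blocks are fixed by $V_\Omega$.

In the classical case, let $S_J$ be the operator $V$ with cut-offs $2^{J/s_u}$. Then $\|f-S_Jf\|_q\le C2^{-J}$. Nikol'skii's inequality, applied to $S_{J+1}f-S_Jf$ and summed, gives $\|f-S_Jf\|_p\le C2^{-J(1-\sigma/\gamma_s)}$. Take the largest $J$ with $2^{J/s_u}\le\Omega_u/2$ for all $u$, so that $V_\Omega S_J=S_J$.

(b) Let $F_n$ be the Fejér kernel of degree $n-1$, and put

$$f_1(x)=\cos\big(2\pi\lceil(C_*+1)\Omega_\ell\rceil x_\ell\big)\prod_uF_{n_u}(x_u).$$

If $p\le q$, take all $n_u=1$. If $p>q$, take $n_\ell=\lfloor\Omega_\ell\rfloor$. For $u\ne\ell$, then take $n_u=1$ in the mixed case and $n_u=\lfloor\Omega_\ell^{s_\ell/s_u}\rfloor\le\Omega_u$ in the classical case.

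With $\bar n=\prod n_u$, we have $\|f_1\|_{\mathcal B}\le C\Omega_\ell^{s_\ell}\bar n^{1-1/q}$ and $\|f_1\|_p\ge c\,\bar n^{1-1/p}$. For $p>q$, the second bound follows by integrating near the origin. Set $f_0=f_1/\|f_1\|_{\mathcal B}$. $\square$

**Lemma 2.** *If $A$ is badly approximable, then $\mathrm{Sep}(N,cN^\kappa)$ and $\mathrm{Den}(N,CN^\kappa)$ hold for all large $N$. For almost every $A$ and every small $\zeta>0$, $\mathrm{Sep}(N,N^{\kappa-\zeta})$ and $\mathrm{Den}(N,N^{\kappa+\zeta})$ hold for all large $N$. For almost every $A$ there is also a $C$ such that $\mathrm{Den}(N,CN^\kappa)$ holds for an unbounded set of $N$.*

*Proof.* A vector that violates Sep has $\omega''\ne0$. So Definition 1 gives $\mathrm{Sep}(N,cN^\kappa)$.

If $A$ is uniform on a unit cube and $\omega''\ne0$, then $A^T\omega''$ is uniform modulo $\mathbb Z^k$. By a union bound, $\mathrm{Sep}(N,K)$ fails with probability at most $C(K^{1/\kappa}/N)^\alpha$.

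The Borel–Cantelli lemma along dyadic $N$, with monotonicity, gives $\mathrm{Sep}(N,N^{\kappa-\zeta})$ for large $N$. Fatou's lemma shows that almost every $A$ satisfies $\mathrm{Sep}(N,cN^\kappa)$, for some $c>0$, along an unbounded sequence.

To pass to Den, assume $\mathrm{Sep}(N,K)$. The lattice

$$\big\{\big((N^{a_i}\xi_i(\omega))_i,\,(K^{-1/\beta_j}\omega_j)_j\big):\omega\in\mathbb Z^m\big\}$$

has determinant $\Delta=(NK^{-1/\kappa})^\alpha$. All its successive minima in the maximum norm are at least one. By Minkowski's second theorem [3], their product is at most $\Delta$. The covering radius is therefore at most $\mu=m\Delta\ge1$. This gives $\mathrm{Den}(N\mu^{-1/a_1},K\mu^{\beta_m})$, and the three claims about Den follow. $\square$

**Lemma 3.** *Let $U$ be entire on $\mathbb C^k$, with $|U|\le C$ on $\mathbb R^k$ and $\|U\|_{\mathscr L^2([-\delta,\delta]^k)}\le\varepsilon$. If $1\le T_i\le L$ and $|U|\le M_1$ on $\mathbb D(50T)$, then*

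$$\sup_{\mathbb D(T)}|U|\le Ce^{-\Lambda}M_1^{1-1/\log L}.$$

*Proof.* Expand $U(\delta z)=\sum_nc_n\prod_i\mathsf T_{n_i}(z_i)$ in Chebyshev polynomials. With $R_i=50T_i/\delta$, Cauchy's estimate on Bernstein ellipses gives $|c_n|\le2^kM_1\prod R_i^{-n_i}$.

Also,

$$|c_n|\le C\int_{[-1,1]^k}|U(\delta z)|\prod_i(1-z_i^2)^{-1/2}\,dz\le C\varepsilon L^{k/2}.$$

To see the last bound, use $|U|\le C$ within distance $\varepsilon^2$ of the boundary and the Cauchy–Schwarz inequality elsewhere.

Take the geometric mean of the two bounds, with weight $1/\log L$ on the second. Since $R_i\le L^2$,

$$|c_n|\le Ce^{-\Lambda}M_1^{1-1/\log L}\prod_i(e^2/R_i)^{n_i}.$$

Finally, $|\mathsf T_{n_i}(z_i)|\le(3T_i/\delta)^{n_i}$ for $|z_i|\le T_i/\delta$. The resulting series is geometric with ratio $3e^2/50<1$. $\square$

The next lemma is an inequality of Ingham's type [11].

**Lemma 4.** *There is $D=D(k)\ge1$ with the following property. If distinct members of a finite set $\Xi\subset\mathbb R^k$ satisfy $\max_iT_i|\xi_i-\tilde\xi_i|\ge D$, then*

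$$\max_{\xi\in\Xi}|c_\xi|\le2\sup_{t\in\mathbb R^k,\ |t_i|\le T_i}\Big|\sum_{\xi\in\Xi}c_\xi e^{2\pi\mathrm i\langle\xi,t\rangle}\Big|.$$

*Proof.* Rescale so that all $T_i=1$, and let $c_{\xi^0}$ have the largest modulus. Integrate the sum against $\psi(t)e^{-2\pi\mathrm i\langle\xi^0,t\rangle}$, where $\psi$ is a smooth probability density supported in $[-1,1]^k$. Since $|\hat\psi(\xi)|\le C|\xi|^{-k-1}$, separation bounds the terms with $\xi\ne\xi^0$ by $CD^{-k-1}|c_{\xi^0}|$ in total. This is at most $|c_{\xi^0}|/2$ for large $D$. $\square$

**Lemma 5.** *Let $\beta>1$ and $W(x)=e^{-\tau|x|^\beta}$, with $\tau$ in a fixed compact subset of $(0,\infty)$. Every nonzero polynomial $P$ of degree at most $n$, where $n\ge1$, satisfies*

$$\|P'W\|_\infty\le Cn^{1-1/\beta}\|PW\|_\infty.$$

*Every maximum point of $|PW|$ has $|x|\le Cn^{1/\beta}$.*

*Proof.* The first claim is the weighted Markov inequality of Freud [7] and Levin and Lubinsky [14], after rescaling. For the second, use Chebyshev's bound

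$$|P(x)|\le(2|x|/R)^n\sup_{[-R,R]}|P|,\qquad|x|\ge R,\tag{16}$$

with $R=n^{1/\beta}$. For $y=|x|/R\ge1$ it gives $|P(x)W(x)|\le(2ye^{\tau-\tau y^\beta})^n\|PW\|_\infty$. The factor is less than one when $y\ge C$. $\square$
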